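# The Algorithmic Strength of the Time-Bounded Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chain rule for Kolmogorov complexity says that describing a sequence piece by piece costs about as much as describing it all at once. Hirahara and Nanashima proved a polynomial-time version, assuming that time-bounded Kolmogorov complexity $\mathrm K^t$ is easy to approximate, and built universal inductive inference on it. We ask how much of their assumption can be recovered from the inequality alone.

We show that the chain rule yields a worst-case algorithm for their approximation problem, with logarithmic additive error, that runs in time $t^{2^{O(\log^{2/3}n)}}$ on $n$-bit strings. For polynomial $t$ this is $2^{n^{o(1)}}$. Earlier arguments gave time $2^{O(n/\log n)}$, or polynomial time with linear error. No relativizing proof can reach quasi-polynomial time: relative to an oracle, the chain rule holds and inductive inference is easy, yet the problem requires time $2^{2^{\Omega(\sqrt{\log n})}}$. Relative to another oracle, the rule holds for two strings, yet the problem requires time $2^{\Omega(n/\log n)}$ and efficient inductive inference is impossible. Thus symmetry of information, the chain rule, and the easiness of $\mathrm K^t$ are distinct hypotheses in relativized worlds.

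## 1 Introduction

The chain rule of Kolmogorov and Levin [ZL70] is a basic law of algorithmic information. The complexity of a tuple $\boldsymbol x=(x_1,\dots,x_m)$ equals $\sum_i\mathrm K(x_i\mid\boldsymbol x_{<i})$, up to a logarithmic term for each entry. The case $m=2$ is called *symmetry of information*. Whether the law survives polynomial time bounds is an old question. Symmetry of information does survive if $\mathsf P=\mathsf{NP}$, and it fails if one-way functions exist [LM93; LW95].

Hirahara and Nanashima [HN25] placed the rule for many strings at the center of efficient inductive inference. Their hypothesis is a polynomial-time algorithm for $\mathrm{GapK^t}$-vs-$\mathrm K$, the problem of distinguishing $\mathrm K^t(x)\le s$ from $\mathrm K(x)>s+O(\log t)$. They use it to prove the time-bounded chain rule, and they observe that the rule alone suffices for inference.

**Recovering an Algorithm from the Inequality.** The chain rule asserts that certain short descriptions exist. It does not say how to find them, so it looks much weaker than the hypothesis from which it was derived.

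**Question 1.1.** *If the chain rule holds, how quickly can $\mathrm{GapK^t}$-vs-$\mathrm K$ be solved? Is the rule equivalent to the hypothesis of [HN25]?*

Two methods are known. Hirahara [Hir22] used symmetry of information to search for short programs, which gives time $2^{O(n/\log n)}$. Kabanets and Kolokolova [KK25] cut the input into blocks and search for a description of each block. Blocks of length $w$ cost time $2^{O(w)}\mathsf{poly}(t)$ and incur error $O((n/w)\log t)$. This method therefore has linear error in polynomial time, and it needs exponential time for logarithmic error.

The first method uses two strings, whereas the second and the inference algorithm of [HN25] use polynomially many. Iterating the two-string rule does not give the general one, because every application raises the time bound to a constant power.

**Question 1.2.** *Does symmetry of information imply the chain rule? Does it at least suffice for inductive inference?*

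Figure 1 summarizes our answers.

| Hypothesis | Time for $\mathrm{GapK^t}$-vs-$\mathrm K$ | Lower bound relative to an oracle | Efficient inference |
|---|---|---|---|
| Symmetry of information | $2^{O(n/\log n)}$ [Hir22] | $2^{\Omega(n/\log n)}$ (new) | Fails relative to an oracle (new) |
| Chain rule | $2^{2^{O(\log^{2/3}n)}}$ (new) | $2^{2^{\Omega(\log^{1/2}n)}}$ (new) | Follows [HN25] |

*Figure 1: Consequences of the two inequalities, for $t=\mathsf{poly}(n)$.*

## 2 Our Results

### 2.1 A Subexponential-Time Algorithm from the Chain Rule

Let $\mathrm Q^t(x\mid z)$ be the probability that a random program with advice $z$ prints $x$ within $t$ steps, and let $\mathrm q^t(x\mid z)=-\log\mathrm Q^t(x\mid z)$. The following property is the conclusion of [HN25, Lemma 3.1].

**Definition 2.1 (Chain Rule).** *The* chain rule *holds if there is a polynomial $\tau$ such that, for every tuple $\boldsymbol x=(x_1,\dots,x_m)$ and every $t\ge|\boldsymbol x|+2$,*
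$$\sum_{i=1}^m\mathrm q^{\tau(t)}(x_i\mid\boldsymbol x_{<i})\le\mathrm q^t(\boldsymbol x)+O(m\log t).$$
*It holds* for $M(t)$ strings *if this is required only when $m\le M(t)$.* Symmetry of information *is the case $M=2$.*

Our main theorem is a converse to that lemma, with a subexponential loss in time.

**Theorem 2.1.** *If the chain rule holds, then a randomized algorithm solves $\mathrm{GapK^t}$-vs-$\mathrm K$ on $n$-bit strings in time $t^{2^{O(\log^{2/3}n)}}$.*

Consequently, the chain rule is false if, for some $\epsilon>0$, the problem requires worst-case time $2^{n^\epsilon}$ at polynomial time bounds.

### 2.2 Relativized Separations

The loss in Theorem 2.1 cannot be removed by a relativizing proof. In the next three theorems, all programs and algorithms have access to the oracle. The lower bounds concern uniform randomized algorithms and hold for infinitely many lengths.

**Theorem 2.2.** *There is an oracle relative to which:*

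1. *the chain rule holds;*
2. *universal inductive inference is solvable in polynomial time with round complexity $O((s+\log t)\epsilon^{-2}\delta^{-1})$;*
3. *$\mathrm{GapK^t}$-vs-$\mathrm K$ requires time $2^{2^{\Omega(\sqrt{\log n})}}$ for $t=\mathsf{poly}(n)$.*

This lower bound exceeds every quasi-polynomial. Restricting the rule to two strings weakens it much further.

**Theorem 2.3.** *There is an oracle relative to which:*

1. *symmetry of information holds, but the chain rule fails;*
2. *$\mathrm{GapK^t}$-vs-$\mathrm K$ requires time $2^{\Omega(n/\log n)}$ for $t=\mathsf{poly}(n)$;*
3. *no universal inductive inference algorithm with polynomial round complexity runs in time $2^{o(s/\log s)}\mathsf{poly}(t)$.*

Item 2 matches the upper bound of [Hir22]. We can also locate the number of strings at which the rule attains its full strength. The rule for $t^\alpha$ strings, with $\alpha>0$ constant, implies the general rule: apply it at time bound $t^{1/\alpha}$. No subpolynomial number suffices.

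**Theorem 2.4.** *For every $M(t)=t^{o(1)}$, there is an oracle relative to which the chain rule holds for $M(t)$ strings but fails in general.*

All four theorems remain true when the chain rule is stated for $\mathrm K^t$ in place of $\mathrm q^t$; see Remark 4.1 and Lemma 6.1.

### 2.3 Perspective: Towards an Exact Characterization

The exponents $2/3$ and $1/2$ in Theorems 2.1 and 2.2 do not match, and we do not know which is correct. Our oracles also leave the nonuniform question open, since their hard instances become easy given a short advice string. If the chain rule implied polynomial-size circuits for $\mathrm{GapK^t}$-vs-$\mathrm K$, it would be equivalent to the hypothesis of [HN25] up to uniformity.

### 2.4 Related Work

The closest work is [KK25]. It characterizes a *conditional* chain rule, in which every term receives an arbitrary additional string and an extra error sublinear in the total length is allowed. The characterization is by approximation of conditional complexity with sublinear error. Theorem 2.1 assumes only the unconditional rule of [HN25] and obtains logarithmic error.

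Symmetry of information follows from the average-case easiness of $\mathsf{NP}$ [Hir22; GK22], and its average-case version characterizes the nonexistence of one-way functions [HILNO23]. Other resource-bounded measures are studied in [LR05; HMO26; GHLLO26]. The oracles of [LR05] make symmetry of information fail, whereas ours must make it hold on every input while preserving hardness. The survey [GNO26] covers the connections with learning.

## 3 Technical Overview

By hashing, it suffices to accept every compressible string and reject most random strings. Fix a compressible $x\in\{0,1\}^n$ and define its *deficiency*
$$\Delta(t)=n-\mathrm q^t(x).$$
This quantity is nondecreasing in $t$ and at most $n$. Our algorithm runs in time $2^{O(L)}$. We show that if it misses $x$, then $\Delta$ must grow beyond $n$.

### 3.1 Review: Additive Growth

Apply symmetry of information to $x$ and a short program for $x$. Either the program can be found from $x$ in $2^L$ trials, or a polynomial increase in time raises the deficiency by about $L$. One can afford roughly $\log n$ such increases, so $L\approx n/\log n$ suffices. This is the argument of [Hir22], which builds on [LW95; AF09; Hir21]. We use one step of it to reach $\Delta\ge L/2$.

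### 3.2 Multiplicative Growth

Reveal $n$ random parities of $x$ in blocks, each containing a $1/(4k)$ fraction of the parities that remain. We choose $k\approx\Delta(t)/(\log n\log t)$. The chain rule then shows that some block is slightly compressible given its predecessors. In other words, the block has a *seed* shorter than itself. If its width $w$ is at most $L$, exhaustive search detects this, as in [KK25] and [HN25, Appendix C].

The new argument concerns wide blocks. Draw $k$ independent versions of the block, and apply the chain rule a second time, to
$$(\text{prefix},\ \text{block}_1,\ \text{seed}_1,\ \dots,\ \text{block}_k,\ \text{seed}_k).$$
This tuple is cheap to generate, because seeds determine blocks. The cost of finding seeds from blocks must therefore be offset by savings on the prefix and the blocks. Similar accounting underlies inaccessible entropy [HRVW09].

A saving on one random block can be repeated on $k$ fresh blocks, all of which describe the same $x$. Large savings thus increase the deficiency of $x$ substantially. If the savings are small, then some list of solved examples makes the next seed easy to find. That gives a test for parities of $x$, and Goldreich–Levin reconstruction recovers all remaining parities for the price of one block.

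Quantitatively, let $b\approx\log^{1/3}n$ and $L=2^{\Theta(b^2)}\log t$. Either one polynomial increase in time multiplies $\Delta$ by $2^b$, or $b$ increases multiply it by $2^{b^2}$. After $O(b^2)$ increases, $\Delta$ exceeds $n$. The solved examples occur only in the analysis, and the algorithm never has to find them.

### 3.3 An Oracle That Opens Short Lists

Our oracles hide a random string $y$ and an $L$-bit password. Given the password and a small enough set containing $y$, the oracle returns $y$. This makes $y$ compressible, while an algorithm without the password cannot distinguish it from random.

Longer queries may use larger sets. Organizing an oracle by time levels in this way follows [Imp11; HN21]. A sequential decoder has more time than the program it competes with, so it gains from the larger sets. However, it may have to pay for the password in each block. For two blocks, an additive increase in the logarithm of the set size covers this cost. For arbitrarily many blocks, a multiplicative increase suffices.

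**Organization of this paper.** Section 4 collects definitions and cited tools. Section 5 proves Theorem 2.1. Section 6 proves Theorems 2.2 to 2.4.

## 4 Preliminaries

Logarithms are binary, matrices are over $\mathbb F_2$, and $|\boldsymbol x|$ is the length of a standard encoding of the tuple $\boldsymbol x$.

**Algorithmic Information.** Fix an efficient universal machine $U$. As usual, $\mathrm K^t(x\mid z)$ is the length of a shortest program that prints $x$ within $t$ steps on advice $z$, and $\mathrm K$ has no time bound. We let $\mathrm Q^t(x\mid z)$ be the probability that $U$, with a uniformly random program tape, halts within $t$ steps and prints $x$. Then $\mathrm q^t$ is nonincreasing in $t$. It agrees with the measure in [HN25], and with $\mathsf{pK}^t$ [GKLO22], up to polynomial changes in time and additive $O(\log t)$ terms. Definition 2.1 is insensitive to these changes.

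An instance $(x,1^s,1^t)$ of $\mathrm{GapK^t}$-vs-$\mathrm K$ is positive if $\mathrm K^t(x)\le s$ and negative if $\mathrm K(x)>s+C\log(t|x|)$. Our upper bound holds for some constant $C$, and our lower bounds hold for every $C$.

**Inductive Inference.** Following [HN25], consider an unknown $s$-bit randomized program that prints $m$ symbols in time $t$. An algorithm has *round complexity* $\sigma$ if the following holds whenever $m\ge\sigma$. With probability at least $1-\delta$ over a uniform position and the preceding symbols, its output distribution is within total variation distance $\epsilon$ of the conditional distribution of the next symbol.

**Coding.** We use the following standard domination property without further mention.

**Fact 4.1.** *If a randomized algorithm with an $O(\log t)$-bit description prints $x$ on input $z$ in time $t$ with probability $p$, then $\mathrm q^{\mathsf{poly}(t)}(x\mid z)\le\log(1/p)+O(\log t)$. In particular, $\mathrm q^{\mathsf{poly}(t)}(x\mid z)\le\mathrm K^t(x\mid z)+O(\log t)$.*

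The next fact is the hashing idea behind the coding theorem of [LOZ22].

**Fact 4.2.** *Suppose $2^d\mathrm Q^t(x\mid z)\ge2$. For at least half of all affine maps $g\colon\{0,1\}^d\to\{0,1\}^t$, some program $g(\sigma)$ prints $x$ on advice $z$ within $t$ steps.*

*Proof.* The values $g(\sigma)$ are uniform and pairwise independent. Apply Chebyshev's inequality to the number of successful seeds. ∎

**Remark 4.1.** The chain rule for $\mathrm K^t$ implies Definition 2.1. Take $d=\lceil\mathrm q^t(\boldsymbol x)\rceil+1$ in Fact 4.2. At least a quarter of the maps $g$ both generate $\boldsymbol x$ and satisfy $\mathrm K(g)\ge|g|-2$. For these maps, the rule for $(g,x_1,\dots,x_m)$ gives
$$\sum_i\mathrm K^{\mathsf{poly}(t)}(x_i\mid g,\boldsymbol x_{<i})\le d+O(m\log t).$$
Consider the sampler that guesses $g$ and a program. By Jensen's inequality, $\mathrm q^{\mathsf{poly}(t)}(x_i\mid\boldsymbol x_{<i})$ is at most the average of the $i$th term over these maps, plus $O(\log t)$.

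**Reconstruction.** We cite the following consequence of the Goldreich–Levin theorem [GL89].

**Lemma 4.3** ([Hir20; GKLO22]; see [HN25, Lemma 4.5])**.** *Let $x\in\{0,1\}^n$, let $w\le n$, and let $H$ be a uniform $w\times n$ matrix. Suppose a randomized program $D$, running in time $t_D$, accepts $(H,Hx)$ with probability at least $\epsilon$ greater than it accepts a uniform pair. Then $\mathrm q^T(x\mid D)\le w+\log T$, where $T$ is a fixed polynomial in $t_D$, $n$, and $1/\epsilon$.*

Finally, a uniform $r\times n$ matrix $M$ with $r\le n$ satisfies
$$\mathbb E\,|\ker M|\le1+2^{n-r}\le2^{n-r+1}.\tag{1}$$

## 5 Approximating Time-Bounded Kolmogorov Complexity

Throughout this section we assume the chain rule. Theorem 2.1 will follow from the next statement.

**Theorem 5.1.** *There is a randomized algorithm that, given $x\in\{0,1\}^n$ and $t_0\ge n$, runs in time $t_0^{2^{O(\log^{2/3}n)}}$ and has the following properties. If $\mathrm K^{t_0}(x)\le n-4$, it accepts with probability at least $3/4$. If $x$ is uniform, it accepts with probability at most $1/4$.*

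We may assume that $n$ is large and that $t_0$ is a power of two. Let $c\ge4$ be a sufficiently large integer constant, depending only on $U$ and the constants in the chain rule. Recall that $\Delta(t)=n-\mathrm q^t(x)$.

### 5.1 Finding a Compressible Block of Parities

Fix a power of two $t\ge n$ and an integer $1\le k\le n$. Define widths $w_1,\dots,w_m$ by
$$u_1=n,\qquad w_a=\max\{1,\lfloor u_a/(4k)\rfloor\},\qquad u_{a+1}=u_a-w_a,$$
stopping when $u_{m+1}=0$. Since $w_a\ge u_a/(8k)$, we have $m=O(k\log n)$. Also $m\le n$.

Let $A_a$ be independent uniform $w_a\times n$ matrices. By sampling the matrices and $x$ independently, we see that
$$\mathrm q^{\mathsf{poly}(t)}(A_1,A_1x,\dots,A_m,A_mx)\le n^2+\mathrm q^t(x)+O(\log t).\tag{2}$$
Let $t_1=\mathsf{poly}(t)$ be the time bound obtained by applying the chain rule to this tuple.

Fix $a$ with $w_a\ge9\log t$, and write $z=(A_1,A_1x,\dots,A_{a-1},A_{a-1}x)$. A *key* is a pair $h=(H,g)$, where $H$ is a $w_a\times n$ matrix and
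$$g\colon\{0,1\}^{w_a-8\log t}\to\{0,1\}^{t_1}$$
is affine. We identify keys with bit strings of a fixed length $|h|$. Let $G_{z,h}(\sigma)$ be the output of program $g(\sigma)$ on advice $(z,H)$, provided it halts within $t_1$ steps. Call $h$ *good for $z$* if $Hx$ lies in the range of $G_{z,h}$. Define
$$\gamma_{t,k,a}(x)=\Pr_{A_1,\dots,A_{a-1},h}[h\text{ is good for }z].$$
Given $x$, one trial of this experiment takes time $2^{w_a}\mathsf{poly}(t)$.

**Lemma 5.2.**

1. *For uniform $x$, we have $\mathbb E_x\gamma_{t,k,a}(x)\le2t^{-8}$.*
2. *If $\Delta(t)\ge ck\log n\log t$, then some $a$ satisfies $w_a\ge9\log t$ and $\gamma_{t,k,a}(x)\ge2/t$.*

*Proof.* For Item 1, fix the matrices and $g$. Stack $A_1,\dots,A_{a-1},H$ into a matrix $M$ with $r\le n$ rows. At most $2^rt^{-8}$ values of $Mx$ make the key good, and each has at most $|\ker M|$ preimages. Now apply (1).

For Item 2, apply the chain rule to (2) and take expectations. Each $A_a$ is uniform and independent of the preceding entries. By Gibbs' inequality, its expected conditional complexity is at least $w_an$. These terms cancel the $n^2$ in (2). Setting
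$$X_a=w_a-\mathrm q^{t_1}(A_ax\mid A_1,A_1x,\dots,A_{a-1},A_{a-1}x,A_a),$$
we obtain
$$\sum_a\mathbb E X_a\ge\Delta(t)-O(m\log t)\ge10m\log t.$$
Hence $\mathbb E X_a\ge10\log t$ for some $a$. Since $X_a\le w_a\le t$,
$$\Pr[X_a\ge9\log t]\ge(\log t)/t\ge4/t.$$
In particular, $w_a\ge9\log t$. Whenever $X_a\ge9\log t$, Fact 4.2 shows that $(A_a,g)$ is good for at least half of the maps $g$. ∎

### 5.2 Reconstruction from Solved Examples

We first show that savings on sufficiently random linear equations give savings on $x$.

**Lemma 5.3.** *Let $S$ be a sampler with an $O(\log t)$-bit description and running time $\mathsf{poly}(t)$. Let $\nu$ be a distribution on its outputs. Suppose each $\xi$ in the support of $\nu$ lists an $r\times n$ matrix $M_\xi$ and the vector $M_\xi x$, where $r\le n$. Assume that, for $\xi\sim\nu$, the matrix $M_\xi$ takes each value with probability at most $2^{\kappa-rn}$, and that*
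$$\mathbb E_{\xi\sim\nu}\log\frac{S(\xi)}{\nu(\xi)}\ge\beta-r.$$
*Then $\Delta(\mathsf{poly}(t))\ge\beta-\kappa-O(\log t)$.*

*Proof.* Run $S$ and output a uniform solution of the listed system. This prints $x$ with probability at least
$$\mathbb E_{\xi\sim\nu}\left[\frac{S(\xi)}{\nu(\xi)\,|\ker M_\xi|}\right].$$
By Jensen's inequality, the logarithm of this quantity is at least $\beta-r-\log\mathbb E_\nu|\ker M_\xi|$. By (1), this is at least $\beta-n-\kappa-1$. ∎

The following lemma is the main step.

**Lemma 5.4.** *Suppose $w_a\ge9\log t$ and $\gamma_{t,k,a}(x)\ge2/t$. Let $\Lambda\ge\log t$ be an integer with $\Delta(t^c)\le k\Lambda$. Then*
$$\Delta(2^{c\Lambda})\ge3kw_a-c\Lambda.$$

*Proof.* Write $w=w_a$ and $\ell=w_1+\dots+w_{a-1}$. Since $w>1$, the definition of the widths gives
$$\ell+4kw\le n.\tag{3}$$
Stack $A_1,\dots,A_{a-1}$ into a matrix $A$, and regard $z$ as the string $(A,Ax)$ of length $\ell n+\ell$. Let $\mathcal A$ be the set of matrices $A$ for which at least a $1/t$ fraction of keys are good. By the hypothesis, $\mathcal A$ has density at least $1/t$.

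**Solved examples.** Draw $A$ uniformly from $\mathcal A$. Then draw $h_1,\dots,h_k$ independently and uniformly from the good keys, where $h_j=(H_j,g_j)$. Let $y_j=(h_j,H_jx)$, a string of length $|y|=|h|+w$. Let $\sigma_j$ be the least seed with $G_{z,h_j}(\sigma_j)=H_jx$. For $0\le j\le k$, put
$$P_j=(z,y_1,\sigma_1,\dots,y_j,\sigma_j),$$
and let $\nu_j$ be its distribution. This distribution need not be efficiently samplable.

Consider instead the efficient sampler $S_j$ that guesses $z$, the keys, and the seeds uniformly, and computes each $y_i$ as $(h_i,G_{z,h_i}(\sigma_i))$. For every $P$ in the support of $\nu_j$,
$$S_j(P)=2^{-|z|-j|y|}\,t^{8j},\qquad \nu_j(P)\le2^{-\ell n-j|h|}\,t^{j+1}.$$
Consequently,
$$S_j(P)\ge2^{-\ell-jw}\,t^{-1}\nu_j(P).\tag{4}$$

The formula for $S_k$ gives $\mathrm q^{\mathsf{poly}(t)}(P_k)\le|z|+k|y|+O(\log t)$. Apply the chain rule to the $2k+1$ entries of $P_k$, obtaining a time bound $t_2=\mathsf{poly}(t)$. Define the expected savings and the expected costs of finding seeds by
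$$\alpha_0=\mathbb E\big[|z|-\mathrm q^{t_2}(z)\big],\qquad \alpha_j=\mathbb E\big[|y|-\mathrm q^{t_2}(y_j\mid P_{j-1})\big],$$
$$\lambda_j=\mathbb E\big[\mathrm q^{t_2}(\sigma_j\mid P_{j-1},y_j)\big].$$
The chain rule states that
$$\sum_{j=1}^k\lambda_j\le\alpha_0+\sum_{j=1}^k\alpha_j+O(k\log t).\tag{5}$$

**Bounding the savings.** Apply Lemma 5.3 to the sampler $\mathrm Q^{t_2}$ and the distribution of $z$. We may take $r=\ell$, $\kappa=\log t$, and $\beta=\alpha_0-\log t$. It follows that
$$\alpha_0\le\Delta(t^c)+O(\log t).\tag{6}$$

Now fix $1\le j\le k$. Let $S$ draw $P$ from $S_{j-1}$ and append $k$ independent samples from $\mathrm Q^{t_2}(\cdot\mid P)$. Let $\nu$ draw $P$ from $\nu_{j-1}$ and append $k$ examples $(h,Hx)$ with fresh independent good keys. The resulting system has
$$r=\ell+(j-1+k)w$$
rows, and $r\le n$ by (3). The distribution of its matrix is at most $t^{j+k}\le t^{2k}$ times the uniform distribution.

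Each appended example has conditional $\nu$-probability at most $t2^{-|h|}$. Jointly with $P$, it is distributed as $(P_{j-1},y_j)$. Using (4), we get
$$\begin{aligned}
\mathbb E_\nu\log\frac{S(\xi)}{\nu(\xi)}
&\ge-\ell-(j-1)w-\log t+k(\alpha_j-w-\log t)\\
&=k\alpha_j-(k+1)\log t-r.
\end{aligned}$$
Lemma 5.3 therefore gives
$$k\alpha_j\le\Delta(t^c)+O(k\log t).\tag{7}$$
By (5) to (7),
$$\sum_j\lambda_j\le2\Delta(t^c)+O(k\log t)=O(k\Lambda).$$
Fix $j$ with $\lambda_j\le c_1\Lambda$, where the integer constant $c_1$ does not depend on $c$.

**Building a distinguisher.** For a value $P$ of $P_{j-1}$, define a test $D_P$ as follows. On input $(H,B)$, choose $g$ uniformly and set $h=(H,g)$. Draw $2^{2c_1\Lambda}$ samples from $\mathrm Q^{t_2}(\cdot\mid P,(h,B))$. Accept if one of them is a seed $\sigma$ of the prescribed length with $G_{z,h}(\sigma)=B$.

The test runs in time $2^{O(\Lambda)}$. It accepts a uniform pair with probability at most $t^{-8}$, because there are only $2^wt^{-8}$ seeds.

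By Markov's inequality, $\mathrm q^{t_2}(\sigma_j\mid P_{j-1},y_j)\le2c_1\Lambda$ with probability at least $1/2$. Hence, for a set of values $P$ of $\nu_{j-1}$-measure at least $1/4$, this inequality holds for at least a quarter of the good keys. For each such key, the test finds a seed with probability at least $1/2$. Thus, for these $P$,
$$\Pr_{H,D_P}[D_P(H,Hx)=1]\ge\frac1t\cdot\frac14\cdot\frac12.$$
The advantage is at least $1/(16t)$. Lemma 4.3 gives $\mathrm q^T(x\mid D_P)\le w+\log T$, with $T=2^{O(\Lambda)}$.

Finally, draw $P$ from $S_{j-1}$ and then sample from $\mathrm Q^T(\cdot\mid D_P)$. By (4), the output is $x$ with probability at least $2^{-\ell-jw}/(4tT)$. Together with (3), this yields
$$\mathrm q^{2^{O(\Lambda)}}(x)\le\ell+kw+O(\Lambda)\le n-3kw+O(\Lambda).$$
The hidden constants do not depend on $c$, so the lemma follows. ∎

### 5.3 The Algorithm

*Proof of Theorem 5.1.* Set
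$$b=\lceil(\log n)^{1/3}\rceil,\qquad L=c^{4b^2}\log t_0,\qquad T_i=t_0^{c^i}.$$
The algorithm performs two searches and rejects if neither accepts.

1. Draw $2^L$ samples from $\mathrm Q^{T_1}(\cdot\mid x)$. Accept if one is a program of length at most $n-4$ that prints $x$ within $t_0$ steps.
2. For every power of two $t\in[t_0,2^L]$, every $k\le n$, and every $a$ with $9\log t\le w_a\le L$, run $t^2$ trials of the experiment defining $\gamma_{t,k,a}(x)$. Accept if any trial produces a good key.

The running time is $2^{O(L)}$, as required. A uniform $x$ passes the first search with probability at most $1/8$. By Lemma 5.2, it passes the second with probability at most $\sum_{t\ge t_0}2n^2t^{-6}=o(1)$.

Now let $p$ be a program of length at most $n-4$ that prints $x$ in time $t_0$. Suppose that the algorithm accepts $x$ with probability less than $3/4$. Then $\mathrm q^{T_1}(p\mid x)>L-1$, and $\gamma_{t,k,a}(x)<2/t$ for every triple examined in the second search.

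The pair $(x,p)$ can be generated by guessing $p$. The chain rule for this pair gives
$$\Delta(T_1)\ge L-O(\log t_0)\ge L/2.$$

**Claim.** *For every $1\le i\le2b^2$, there is $r\in\{1,b\}$ with $\Delta(T_{i+r})\ge2^{rb}\Delta(T_i)$.*

Put $t=T_i$. Then $L/\log t\ge c^{2b^2}$ and $\Delta(t)\ge L/2$. Hence
$$k=\left\lfloor\frac{\Delta(t)}{c\log n\log t}\right\rfloor$$
lies between $1$ and $n$, and $k\ge\Delta(t)/(2c\log n\log t)$. Lemma 5.2 supplies an index $a$ with $\gamma_{t,k,a}(x)\ge2/t$. The second search cannot have examined it, so $w_a>L$.

If $\Delta(t^c)\ge2^b\Delta(t)$, take $r=1$. Otherwise Lemma 5.4 applies with
$$\Lambda=\lceil2^{b+1}c\log n\log t\rceil.$$
For large $n$, we have $c\Lambda\le4^b\log t\le L$. Since $c\ge4$, it follows that $2^{c\Lambda}\le T_{i+b}$. Therefore
$$\Delta(T_{i+b})\ge3kL-L\ge2kL\ge\frac{c^{2b^2}}{c\log n}\,\Delta(t)\ge2^{b^2}\Delta(t).$$
This proves the claim.

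Starting at $i=1$, apply the claim until $i>2b^2$. Throughout, $\Delta(T_i)\ge2^{(i-1)b}$. At the end, $\Delta(T_i)\ge2^{2b^3}\ge n^2$, which contradicts $\Delta\le n$. ∎

*Proof of Theorem 2.1.* We use the standard hashing reduction. Let $(x,1^s,1^t)$ be an instance with $|x|=n$. We may assume $s\le n$ and $n\le t\le2^n$, since the other cases are trivial or can be solved by exhaustive search in time $\mathsf{poly}(t)$.

Put $w=s+c_2\lceil\log t\rceil$ for a large constant $c_2$. Choose a uniform $w\times n$ matrix $H$, and run Theorem 5.1 on $y=(H,Hx)$ with a suitable $t_0=\mathsf{poly}(t)$. Since $|y|=O(n^2)$, the running time is as claimed. If $\mathrm K^t(x)\le s$, then
$$\mathrm K^{t_0}(y)\le wn+s+O(\log t)\le|y|-4,$$
so we accept with probability at least $3/4$.

Let $S$ be the set of $n$-bit strings accepted with probability greater than $1/3$. Suppose $|S|>2^{w+8}$, and let $X$ be uniform on $S$. By the leftover hash lemma, $(H,HX)$ is within distance $\frac12\sqrt{2^w/|S|}<1/32$ of uniform. It is then accepted with probability at most $1/4+1/32<1/3$, a contradiction. Thus $|S|\le2^{w+8}$. The set $S$ is computable from $n,s,t$, so all its members satisfy $\mathrm K(x)\le s+O(\log t)$. ∎

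## 6 Chain Rules in Relativized Worlds

### 6.1 List-Opening Oracles

Each of our oracles consists of a $\mathsf{PSPACE}$-complete problem and a sequence of *stages*. A stage has a length $n$, a password length $L\le n$, integers
$$0\le d_0\le d_1\le\dots\le n,$$
and a secret $\omega=(y,\pi)\in\{0,1\}^n\times\{0,1\}^L$. The *level* of an integer $t\ge n$ is the index $i$ with $n^{2^i}\le t<n^{2^{i+1}}$.

A query to the stage consists of $1^n$, a proposed password $\pi'$, a quantified Boolean formula $\varphi$ with $n$ free variables, and padding. Let $S_\varphi$ be the set of assignments satisfying $\varphi$, and let $i$ be the level of the query's length. The answer is $y$ if
$$\pi'=\pi,\qquad y\in S_\varphi,\qquad |S_\varphi|\le2^{d_i},$$
and it is $\perp$ otherwise. In the first case we say that the query *opens* the stage. Answers can be read one bit at a time to obtain a Boolean oracle.

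In each construction, the numerical parameters of a stage are efficiently computable from $O(\log n)$ bits. A stage of length $n$ is followed by one of length at least $2^{2n}$. For a time bound $t$, the *current* stage is the last one with $n\le t$. Later stages are inaccessible in time $t$. All earlier secrets, together with the parameters of all accessible stages, fit in $O(\log t)$ bits.

A program can open the stage using $\pi$ and the set of strings that share the first $n-d_0$ bits of $y$. Hence
$$\mathrm K^{\mathsf{poly}(n)}(y)\le n-d_0+L+O(\log n).\tag{8}$$

**Two measures that do not depend on the secret.** Fix $t$, with level $i$ in the current stage. Let $\mathrm Q_\perp$ be the output distribution of $U$ in time $t$ when all queries to that stage receive $\perp$. For a candidate secret $\omega'$, let $R(\omega',x)$ be the probability that, with this secret, $U$ opens the stage and prints $x$ in time $t$.

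Until the first opening, a run agrees with the run that always receives $\perp$. The latter makes at most $t$ queries, each of which would succeed for at most $2^{d_i}$ secrets. Consequently,
$$\mu_t(\omega',x)=\frac{R(\omega',x)}{t2^{d_i}}$$
has total mass at most one. For the actual secret,
$$\mathrm Q^t(x)\le\mathrm Q_\perp(x)+t2^{d_i}\mu_t(\omega,x).\tag{9}$$
Both $\mathrm Q_\perp$ and $\mu_t$ are computable in space $\mathsf{poly}(t)$ from $O(\log t)$ bits of advice. Neither depends on the actual secret.

Write $\mu_t(\omega)=\sum_x\mu_t(\omega,x)$. Call $\omega$ *typical* if $\mu_t(\omega)\le t^32^{-n}$ for all $t\ge n$, where later stages are omitted in defining $\mu_t$. By counting, a uniform secret is typical except with probability at most $\sum_{t\ge n}t^{-3}=o(1)$.

**Lemma 6.1.** *Suppose all secrets are typical. For every $m$-tuple $\boldsymbol x$ and every $t\ge|\boldsymbol x|+2$ of level $i$ in the current stage,*
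$$\sum_{j=1}^m\mathrm K^{\mathsf{poly}(t)}(x_j\mid\boldsymbol x_{<j})\le\mathrm q^t(\boldsymbol x)+\min\{d_i,\ (d_i-d_{i+1}+mL)^+\}+O(m\log t),$$
*where $v^+=\max\{v,0\}$. If there is no current stage, the middle term is absent.*

Whenever the middle term is $O(m\log t)$, Fact 4.1 turns this inequality into the chain rule for both $\mathrm q^t$ and $\mathrm K^t$.

*Proof.* We use coding by rank. In a measure of total mass at most one, an element of mass $p$ has rank at most $1/p$ in decreasing order of mass. If the measure is computable in polynomial space, the $\mathsf{PSPACE}$ oracle recovers the element from its rank.

If $\mathrm Q_\perp(\boldsymbol x)\ge\mathrm Q^t(\boldsymbol x)/2$, encode each $x_j$ by its rank under the conditional distribution of $\mathrm Q_\perp$ given $\boldsymbol x_{<j}$. The lengths telescope, and the lemma follows.

Otherwise, writing $\mu=\mu_t$, inequality (9) gives
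$$I:=-\log\mu(\omega,\boldsymbol x)\le\mathrm q^t(\boldsymbol x)+d_i+\log(2t).\tag{10}$$
For $j\ge1$, let $\mu(\omega',\boldsymbol x_{\le j})$ denote the mass of the $m$-tuples with that prefix, and let $\mu(\boldsymbol x_{\le j})$ be its sum over $\omega'$. For the empty prefix, use $\mu(\omega')$ and $1$, respectively. Set
$$c_j=\log\frac{\mu(\omega,\boldsymbol x_{<j})}{\mu(\omega,\boldsymbol x_{\le j})},\qquad
u_j=\log\frac{\mu(\boldsymbol x_{\le j})}{\mu(\omega,\boldsymbol x_{\le j})},\qquad
e_j=(u_j-d_{i+1})^+.$$
Then $u_j\ge0$ and $\sum_jc_j=I-u_0$. We describe two programs for $x_j$ given $\boldsymbol x_{<j}$, omitting $O(\log t)$ from their lengths.

*Without opening.* Give the rank of $x_j$ under $\mu(\cdot\mid\boldsymbol x_{<j})$. This costs $c_j+u_{j-1}-u_j$ bits.

*With opening.* Sort the strings $y'$ by decreasing $\sum_{\pi'}\mu((y',\pi'),\boldsymbol x_{<j})$. The true $y$ has rank at most $2^{u_{j-1}}$. Divide this order into consecutive lists of size $2^{d_{i+1}}$. Specify $\pi$ and the list containing $y$, using $L+e_{j-1}$ bits.

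Membership in that list is decidable in polynomial space, so the decoder can write a formula for it in polynomial time. It pads the query to length at least $t^2$, which has level at least $i+1$, and obtains $y$. The decoder now knows $\omega$. A further $c_j$ bits give the rank of $x_j$ under $\mu(\cdot\mid\omega,\boldsymbol x_{<j})$. The total cost is $c_j+L+e_{j-1}$.

Using the first program for every $j$ costs $I-u_m\le I$ bits in all.

Alternatively, use the first program when $e_j>0$ and the second when $e_j=0$. In the former case, $u_{j-1}-u_j\le e_{j-1}-e_j$. Thus in both cases the cost is at most $c_j+L+e_{j-1}-e_j$. The total is at most
$$I-u_0+mL+e_0=I+mL-\min\{u_0,d_{i+1}\}.$$
Typicality gives $u_0\ge n-3\log t\ge d_{i+1}-3\log t$. Taking the better of the two totals and applying (10) proves the lemma. ∎

### 6.2 Choosing the Secrets

**Lemma 6.2.** *Fix the earlier stages and a randomized oracle algorithm $A$ running in at most $2^L/200$ steps. For large $n$, either one of the following can be ensured by choosing a typical secret.*

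1. *For uniform $Y\in\{0,1\}^n$, we have $\Pr[A(y)=1]-\Pr[A(Y)=1]\le1/4$.*
2. *For uniform $j\in[n]$, we have $\Pr[A(y_{<j})=y_j]\le0.8$.*

*Later stages do not affect these probabilities.*

*Proof.* Choose $y$ and $\pi$ uniformly. When the stage always answers $\perp$, the run of $A$ is independent of $\pi$. It therefore proposes the correct password with probability at most $1/200$. Replacing the stage by $\perp$ changes each probability above, averaged over the secret, by at most $1/200$.

The difference in Item 1 consequently has expectation at most $0.01$. It is always at least $-1$, so it exceeds $1/4$ with probability at most $1.01/1.25$. The success probability in Item 2 has expectation at most $0.505$, so it exceeds $0.8$ with probability at most $0.505/0.8$. In either case a constant fraction of secrets works, and hence some typical secret works. Finally, queries to later stages are longer than the running time of $A$. ∎

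Item 1 rules out $A$ as an algorithm for $\mathrm{GapK^t}$-vs-$\mathrm K$ whenever $\mathrm K^t(y)\le s\le n-\sqrt n$ and $t=\mathsf{poly}(n)$. Indeed, for every choice of the later stages, a $1-o(1)$ fraction of strings are negative instances at threshold $s$. A correct algorithm would have advantage at least $1/3-o(1)$.

We also record the short-block argument of [KK25] and [HN25, Appendix C].

**Lemma 6.3.** *Relative to any oracle for which the chain rule holds, and for every polynomial $t(n)$, there is a polynomial-time test with the following properties. It accepts each $y\in\{0,1\}^n$ with $\mathrm K^{t(n)}(y)\le0.6n$ with probability $1-o(1)$. It accepts a uniform string with probability $o(1)$.*

*Proof.* Cut $y$ into blocks of length $w=\lceil C\log n\rceil$, with $C$ a large constant. By the chain rule, some full block has conditional $\mathrm q^{\mathsf{poly}(n)}$-complexity at most $0.7w$. For each full block, draw $\lceil2^{0.8w}\rceil$ samples from $\mathrm Q^{\mathsf{poly}(n)}$ with the preceding blocks as advice, and accept if the block appears. This accepts $y$ with probability $1-o(1)$. A uniform string passes with probability $O(n2^{-0.2w})$. ∎

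### 6.3 Proofs of the Separations

In each proof, enumerate the algorithms together with the tasks to be ruled out, so that each pair occurs infinitely often. Devote one stage to each occurrence. Stop the algorithm after $2^L/200$ steps, and choose the secret by Lemma 6.2.

*Proof of Theorem 2.2.* For a large integer $J$, take
$$n=2^{4J^2},\qquad L=2^J,\qquad d_i=2\sqrt n\,(L+1)^{\min\{i,J\}}.$$
Then $d_i\le2^{3J^2+J+1}\le n/2$ for all $i$.

For Item 1, consider the middle term in Lemma 6.1. If $i<J$ and $m\le d_i$, it vanishes, because
$$d_i-d_{i+1}+mL=L(m-d_i)\le0.$$
If $m>d_i$, the term is at most $m$. If $i\ge J$, then $\log t\ge2^J=L$, and the term is at most $m\log t$. The chain rule follows.

For Item 3, inequality (8) gives $\mathrm K^{\mathsf{poly}(n)}(y)\le n-\sqrt n$. Lemma 6.2 rules out time $2^L/200$, where $L=2^{\sqrt{\log n}/2}$.

For Item 2, let $\mathcal D$ be the output distribution of an $s$-bit program running in time $t$. For a suitable $t'=\mathsf{poly}(t)$, the machine $U$ simulates this program within $t'$ steps with probability at least $2^{-s'}$, where $\log t'\le s'=O(s+\log t)$. Form $\mathrm Q_\perp$ and $\mu=\mu_{t'}$ at this time bound, and define
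$$\zeta(x)=\tfrac12\Big(\mathrm Q_\perp(x)+\sum_{\omega'}\mu(\omega',x)\Big).$$
If there is no current stage, take $\mu=0$. A predictor can find the earlier secrets by exhaustive search. Using the $\mathsf{PSPACE}$ oracle, it can then sample the normalized next-symbol distributions of $\zeta$ in polynomial time, with exponentially small error.

Split $\mathcal D=\mathcal D_0+\mathcal D_1$, where $\mathcal D_1$ comes from the runs that open the current stage. Then
$$\mathcal D_0\le2^{s'}\mathrm Q_\perp,\qquad \mathcal D_1\le2^{s'}t'2^{n/2}\mu(\omega,\cdot).$$
By typicality, the mass $p$ of $\mathcal D_1$ is at most $\min\{1,2^{5s'-n/2}\}$, so $pn=O(s')$. The log-sum inequality gives
$$\sum_x\mathcal D(x)\log\frac{\mathcal D(x)}{\zeta(x)}\le O(s')+pn=O(s+\log t).$$
By the chain rule for KL divergence, the expected divergences of the next-symbol predictions sum to $O(s+\log t)$. Pinsker's and Markov's inequalities give the stated round complexity. ∎

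*Proof of Theorem 2.3.* For a large power of two $s$, take
$$J=\log s,\qquad L=\left\lfloor\frac{s}{4\log s}\right\rfloor,\qquad d_i=n-\frac s2+2L\min\{i,J\}.$$
Use $n=2s$ at stages devoted to distinguishing algorithms. At a stage devoted to an inference algorithm, use $n=s^e$. Here $e\ge2$ is large enough that $n$ exceeds the algorithm's round complexity for $\epsilon=\delta=0.1$. In both cases $d_i\le n$, and (8) gives $\mathrm K^{\mathsf{poly}(n)}(y)\le s$ for large $s$.

For $m\le2$, the middle term of Lemma 6.1 vanishes when $i<J$. When $i\ge J$, it is at most $2L\le2\log t$. Thus symmetry of information holds.

The stages with $n=2s$ rule out distinguishing time $2^L/200=2^{\Omega(n/\log n)}$. This proves Item 2, and Lemma 6.3 shows that the chain rule fails.

At an inference stage, the $s$-bit program for $y$ is a deterministic source of $n$ bits with running time $\mathsf{poly}(s)$. Inference with $\epsilon=\delta=0.1$ would predict a uniformly chosen bit with probability at least $0.81$. Lemma 6.2 excludes this in time $2^L/200$, which proves Item 3. ∎

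*Proof of Theorem 2.4.* At the $J$th stage, let $n$ be a power of two, and put
$$L=2^J\log n,\qquad M^*=\max_{t\le n^{2^J}}\lceil M(t)\rceil,\qquad d_i=\frac n2+M^*L\min\{i,J\}.$$
For fixed $J$, we have $M^*=n^{o(1)}$. We can therefore choose $n$ so large that $JM^*L\le n/2$ and $L\le n/20$.

If $i<J$ and $m\le M(t)$, then $m\le M^*$, and the middle term of Lemma 6.1 vanishes. If $i\ge J$, then $\log t\ge L$, and the term is at most $m\log t$. Hence the rule holds for $M(t)$ strings.

On the other hand, (8) gives $\mathrm K^{\mathsf{poly}(n)}(y)\le0.6n$. Since $2^L=n^{2^J}$, every polynomial-time test has advantage at most $1/4$ at infinitely many stages. By Lemma 6.3, the full chain rule fails. ∎
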